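# Enumeration of Proportional Link Linkage Clustering Methods and Their Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proportional link linkage (PLL) clustering passes from single to complete linkage as a proportion $U$ increases from 0 to 1. We ask how many different hierarchies one data set can yield along the way. For $n$ objects with distinct dissimilarities, the maximum is $\Theta\big(n^4/((\log n)^{\delta}(\log\log n)^{3/2})\big)$, where $\delta=0.086071\ldots$ is the exponent in Erdős's multiplication table problem. This order is attained with $U$ confined to any fixed interval of positive length, and by hierarchies of which every two differ in $\Omega(n)$ clusters. We also determine the Vapnik-Chervonenkis dimension of the PLL family to within an additive constant. The lower bounds come from a dissimilarity matrix that makes the clustering algorithm search for the value of its own parameter.

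**Keywords:** Boolean circuit; Monotone invariance; Multiplication table problem; Parameter selection; SAHN clustering method; Vapnik-Chervonenkis dimension.

## 1. Introduction

Sixty years ago Sneath (1966) proposed a compromise between single and complete linkage that uses only the rank order of the data. Let $D=[d_{xy}]$ be a dissimilarity matrix on $n$ objects. We assume throughout that matrices are *tie-free*: distinct pairs of objects have distinct positive dissimilarities. For $0<U\le 1$, the *proportional link linkage* method U-PLL takes the dissimilarity between clusters $A$ and $B$ to be the $J$-th smallest of the numbers $d_{xy}$ with $x\in A$ and $y\in B$, where

$$J=\lceil U\cdot|A|\cdot|B|\rceil. \tag{1}$$

Starting from singletons, the method repeatedly joins the two closest clusters and records their dissimilarity as the level of the join. The result is a dendrogram. If we forget the levels and the order of the joins, we are left with the set $T(U,D)$ of all clusters formed, which we call the *hierarchy*.

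The family contains complete linkage ($U=1$) and the minimedian method of Furnas (1980) ($U=.5$), and it is recommended for ecological work by Legendre and Legendre (1983). Day and Edelsbrunner (1985) show that its members never cause reversals, classify them by space distortion, and give an efficient sorted matrix algorithm for them. They also notice that, once $n$ is fixed, all proportions $U\le 4/n^2$ define the same method.

That remark suggests two questions. How many different PLL methods are there on $n$ objects? How many of them can a single data set tell apart? The second question matters to an investigator who wants to see every classification that the family offers for the data at hand. By (1), the method can change only at fractions $j/(ab)$ with $a+b\le n$, and there are nearly $n^4$ of these. Most of them, however, involve two clusters whose sizes are both of order $n$. A dendrogram contains only a bounded number of joins of that size, and the matrix has fewer than $n^2$ entries. One might therefore expect any one matrix to be indifferent to almost all of these fractions.

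We show that this expectation is wrong. With logarithms to base $e$, put

$$\delta=1-\frac{1+\log\log 2}{\log 2},\qquad \rho(y)=\frac{1}{(\log y)^{\delta}(\log\log y)^{3/2}},\qquad f(n)=n^4\rho(n).$$

There are $\Theta(f(n))$ PLL methods on $n$ objects (Theorem 1), and one matrix can yield $\Theta(f(n))$ substantially different hierarchies (Theorem 2). The Vapnik-Chervonenkis (VC) dimension of the family is $\log_2 f(n)+O(1)$ (Theorem 3).

The closest earlier work known to us concerns families that use the numerical values of the dissimilarities. For weighted means of single and complete linkage, Balcan, Nagarajan, Vitercik, and White (2017) divide the parameter range into $O(n^8)$ intervals on which the hierarchy is constant. They construct data on which the output oscillates with the parameter, and they obtain a pseudo-dimension of $\Theta(\log n)$. Balcan, Dick, and Lang (2020) treat several parameters at once. Neither paper considers PLL. The idea of simulating Boolean circuits by agglomerative clustering appears in Dhulipala et al. (2022), who use it to prove average linkage P-complete. The function $\rho$ comes from Ford's solution (2008) of the multiplication table problem of Erdős (1955). Haynes and Homma (2009) show that the number of sums of two Farey fractions of order $n$ is $\Theta(f(n))$, and the estimate in Theorem 1 is a close relative of theirs. Our main contribution is to realize a constant proportion of that count in one matrix.

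## 2. Distinguishable Proportions

For an integer $m\ge2$ define

$$Q_m=\{ab: a,b\ge1,\ a+b\le m\},\qquad F_m=\{j/q: q\in Q_m,\ 1\le j\le q\},$$

where $a$, $b$, and $j$ are integers. Every divisor of $ab$ is the product of a divisor of $a$ and a divisor of $b$. Hence $Q_m$ contains the divisors of its members, and a fraction in $(0,1]$ belongs to $F_m$ exactly when its reduced denominator belongs to $Q_m$. For $n=2,\ldots,10$, the values of $|F_n|$ are 1, 2, 6, 8, 22, 30, 52, 72, and 112.

Let $H(x,y)$ be the number of positive integers not exceeding $x$ that have a divisor in $(y,2y]$. Ford (2008) proves that

$$H(x,y)=\Theta(x\rho(y))\quad\text{uniformly for }3\le y\le\sqrt x. \tag{2}$$

Note that $\rho$ is decreasing for $y\ge3$. In the two lemmas of this section, $m$ is sufficiently large and all implied constants are absolute.

**Lemma 1** *Let $W_m$ be the number of pairs $(j,q)$ with $q\in Q_m$ and $1\le j\le q$. Then $W_m=\Theta(f(m))$. For every real $g\ge1$, only $O(g^{-1/2}W_m)$ of these pairs have $\gcd(j,q)>g$.*

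**Proof** We first claim that, if $\sqrt m\le \alpha\le \beta\le m$, there are $O(\alpha\beta\rho(m))$ distinct products $ab$ with $a\le\alpha$ and $b\le\beta$. Let $y$ run through $\alpha/2,\alpha/4,\ldots$ for as long as $y\ge m^{1/4}$. By (2), the products with $y<a\le2y$ number at most $H(2y\beta,y)=O(y\beta\rho(m))$. These bounds sum to $O(\alpha\beta\rho(m))$. The remaining products have $a<2m^{1/4}$, so they number at most $2\alpha\beta m^{-1/4}$. The claim follows.

In particular $|Q_m|=O(m^2\rho(m))$. Every integer counted by $H(m^2/16,m/4)$ lies in $Q_m$, so in fact $|Q_m|=\Theta(m^2\rho(m))$. A member of $Q_m$ not exceeding $\varepsilon^2m^2$ has its smaller factor at most $\varepsilon m$. By the claim, a small fixed $\varepsilon$ makes such members at most half of $Q_m$. Thus $W_m=\Theta(m^2|Q_m|)=\Theta(f(m))$.

Next we show that $Q_m$ contains $O(d^{-1/2}m^2\rho(m))$ multiples of any positive integer $d$. If $d>\sqrt m$, the trivial bound $m^2/d$ suffices. Suppose $d\le\sqrt m$ and $d$ divides $ab$. Write $d=d_1d_2$ with $d_1\mid a$ and $d_2\mid b$. Then $ab/d$ is a product of two integers bounded by $m/d_1$ and $m/d_2$. There are at most $2\sqrt d$ choices of $(d_1,d_2)$, and by the claim each accounts for $O(m^2\rho(m)/d)$ products, as required.

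Finally, for each multiple $q$ of $d$, at most $m^2/d$ values of $j$ have $\gcd(j,q)=d$. The pairs with $\gcd(j,q)>g$ therefore number $O\big(f(m)\sum_{d>g}d^{-3/2}\big)=O(g^{-1/2}W_m)$. ●

We say that two proportions define the *same method on $n$ objects* if they give the same dendrogram for every matrix on $n$ objects.

**Theorem 1** *Let $n\ge2$. Proportions $U<V$ define the same method on $n$ objects if and only if $[U,V)$ contains no member of $F_n$. There are thus exactly $|F_n|$ PLL methods on $n$ objects, and $|F_n|=\Theta(f(n))$.*

**Proof** If $[U,V)$ misses $F_n$, then $\lceil Uq\rceil=\lceil Vq\rceil$ for all $q\in Q_n$, and the methods agree by (1).

Conversely, suppose $U\le j/(ab)<V$ with $a+b\le n$. Take disjoint sets $A$ and $B$ of $a$ and $b$ objects. Give the smallest dissimilarities to pairs inside $A$ or inside $B$, and the next smallest to pairs between $A$ and $B$. Both methods form $A$ and $B$ and then join them. They do so at different levels, because $\lceil Uab\rceil\le j<\lceil Vab\rceil$.

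Since $1\in F_n$, each class of equivalent proportions contains exactly one member of $F_n$. Clearly $|F_n|\le W_n$. By Lemma 1, there is a constant $g$ for which at least $W_n/2$ pairs have $\gcd(j,q)\le g$. A given fraction is represented by at most $g$ such pairs, so $|F_n|\ge W_n/(2g)$. ●

We shall also need to know that most points are close to a member of $F_m$. The argument is a second moment calculation of a kind familiar in metric Diophantine approximation. The device of discarding pairs with a large common divisor goes back to Schmidt (1960). Aistleitner, Borda, and Hauke (2023) give a much more general variance estimate with a logarithmic saving.

**Lemma 2** *Let $0<h\le1$, and let $x$ be uniformly distributed on $[0,1)$. The probability that $(x,x+h)$ contains no fraction $j/q$ with $j\in\mathbb Z$ and $q\in Q_m$ is $O\big((hf(m))^{-1/3}\big)$.*

**Proof** Put $\mu=hW_m$. We may assume $\mu\ge1$, and we set $g=\mu^{2/3}$. Let $X$ count the pairs $(j,q)\in\mathbb Z\times Q_m$ with $\gcd(j,q)\le g$ and $x<j/q<x+h$. Lemma 1 gives $\mathrm E X=\mu(1-O(g^{-1/2}))$. By periodicity,

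$$\mathrm E X^2=\sum\max\{0,\ h-|j/q-j'/q'|\},$$

where the sum is over $q,q'\in Q_m$, $1\le j\le q$, and $j'\in\mathbb Z$, subject to $\gcd(j,q)\le g$ and $\gcd(j',q')\le g$.

For each $(j,q)$, at most $g$ terms have $j'/q'=j/q$. Such terms contribute at most $g\mu$ in all.

In the other terms we drop the conditions on common divisors. Fix $q$ and $q'$, and let $e=\gcd(q,q')$. The difference $j/q-j'/q'$ has the form $ke/(qq')$, and each integer $k$ arises from exactly $e$ choices of $(j,j')$. The terms with $k\ne0$ thus contribute at most

$$2e\sum_{k\ge1}\max\Big\{0,\ h-\frac{ke}{qq'}\Big\}\le h^2qq',$$

by comparison with an integral. Summing over $q$ and $q'$ gives $\mathrm EX^2\le\mu^2+g\mu$. By the Cauchy-Schwarz inequality,

$$\Pr(X>0)\ge\frac{(\mathrm EX)^2}{\mathrm EX^2}\ge1-O(g^{-1/2}+g/\mu)=1-O(\mu^{-1/3}).$$

Since $\mu=\Theta(hf(m))$, the lemma follows. ●

## 3. Circuits in Dissimilarity Matrices

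Our constructions are most easily described through the sorted matrix algorithm of Day and Edelsbrunner (1985). Call a pair of objects a *link*. The algorithm scans the links in increasing order of dissimilarity. The *density* of distinct current clusters $A$ and $B$ is the number of scanned links between them, divided by $|A||B|$. When the link just scanned has its ends in distinct clusters, these two clusters are joined if their density is now at least $U$.

The density between $A\cup B$ and a third cluster is a weighted mean of two earlier densities. By induction,

$$\text{after every step, any two distinct clusters have density less than }U. \tag{3}$$

Thus the link that defines the dissimilarity of two current clusters is always still to be scanned, and each join is a join of the closest pair. In particular, two objects whose clusters have all their mutual links scanned must lie in the same cluster.

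To specify a matrix, it suffices to list some links in scanning order. We give them the dissimilarities $1,2,\ldots$, and give all other links larger distinct values.

A *PLL circuit* is an acyclic network of constants, NOT gates, two-input AND gates, and *tests*. A test of *order* $m$ receives the binary representations of integers $a$, $b$, and $j$, which must satisfy

$$1\le a\le b,\qquad a+b\le m,\qquad 0\le j<ab.$$

It returns 1 if $U\le j/(ab)$, and 0 otherwise. The circuit has no external inputs, so its output bits depend only on $U$. Its *cost* is the number of its gates and outputs plus the sum of the orders of its tests. The essential point of the next lemma is that a test needs only $O(m)$ objects, although it can compare $U$ with nearly $m^4$ different fractions.

**Lemma 3** *For every PLL circuit of cost $c$ there are a matrix $D$ on $O(c)$ objects and disjoint two-object sets, one for each output, with the following property. For every $U\in(1/2,1]$, an output is 1 if and only if its set belongs to $T(U,D)$.*

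**Proof** Since $U>1/2$, clusters of density at most $1/2$ are not joined. We represent a bit by an object, called a *wire*, whose value is 1 if it is currently a singleton cluster and 0 otherwise. A new object with no scanned links represents the constant 1.

The list of links is built from gadgets. A gadget consists of new objects, some of which are *ports*. To attach it to distinct unused wires, we first list one link from each wire $x$ to its own port $p$. We then list the gadget's *internal links*, which have both ends among its new objects. If $x$ has value 1, the cluster $\{x,p\}$ forms, and we say that $p$ is *blocked*. If $x$ has value 0, the link $xp$ gives density at most $1/2$, and $p$ remains a singleton.

While the internal links are scanned, only clusters containing objects of the gadget can be joined. These clusters consist of objects of the gadget and attached wires of value 1. No link from an earlier gadget has both ends among these objects, since by (3) two singleton clusters cannot share a scanned link. Hence the behavior of the gadget depends only on $U$ and the values of the attached wires, and all other wires keep their values. Moreover, a cluster $\{x,p\}$ has density at most $1/2$ with each of the other clusters concerned, because $x$ has no scanned link to them. Blocked ports therefore take no further part. Table 1 lists the gadgets.

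**TABLE 1. Gadgets for PLL Circuits**

| Gadget | Ports | Other objects | Internal links, in order | New wires |
|---|---|---|---|---|
| NOT | $p$ | none | none | $p$ |
| AND | $p,q$ | $z$ | $zp,\ zq$ | $z$ |
| COPY | $p$ | $e,y,z$ | $pe,\ ey,\ zp,\ ze$ | $y,z$ |
| TEST | $p_1,\ldots,p_m$, $q_1,\ldots,q_m$ | $z$ | (i) all $p_ip_k$ and $q_iq_k$ with $i<k$; (ii) all $p_iq_k$ with $i<k$; (iii) all $zp_i$ | $z$ |

The NOT gadget has already been checked. In the AND gadget, $z$ remains a singleton if both ports are blocked, and otherwise it joins the first unblocked port.

Consider the COPY gadget attached to $x$. If $x$ has value 1, then $\{e,y\}$ forms and $z$ remains a singleton. If $x$ has value 0, then $\{p,e\}$ and later $\{p,e,z\}$ form, while $y$ remains a singleton. So $z$ carries the value of $x$, and $y$ carries its negation. One further NOT gadget supplies a second copy of $x$. We can therefore simulate any Boolean circuit with a constant number of objects for each gate and each output.

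Now consider a test with arguments $a,b,j$. Write $j=vb+r$ with $0\le r<b$, so that $0\le v<a$, and put

$$X=\{1,\ldots,v\}\cup\{v+b-r+1\}\cup\{v+b+2,\ldots,a+b\},\qquad Y=\{1,\ldots,a+b\}\setminus X.$$

Then $|X|=a$ and $|Y|=b$, and exactly $vb+r=j$ pairs $(i,k)\in X\times Y$ have $i<k$.

Both $X$ and $Y$ are unions of at most three intervals of integers. Their endpoints are found from $a,b,j$ by arithmetic on $O(\log m)$ bits. From an endpoint $t$, a binary decoder followed by a chain of OR gates computes the truth values of $i\le t$ for all $i\le m$ with $O(m)$ gates. Hence $O(m)$ gates produce wires that leave unblocked precisely the ports in

$$A=\{p_i:i\in X\}\quad\text{and}\quad B=\{q_k:k\in Y\}.$$

By (3), after stage (i) of the TEST gadget the sets $A$ and $B$ are clusters. Stage (ii) scans exactly $j$ links between them, so it joins them if and only if $U\le j/(ab)$. If they are joined, the density between $z$ and $A\cup B$ in stage (iii) is at most $a/(a+b)\le1/2$, and $z$ remains a singleton. If they are not joined, stage (iii) scans every link between $z$ and $A$, and $z$ joins $A$. Thus $z$ carries the result of the test.

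Finally, we give each output its own wire $x$ and attach a NOT gadget with port $p$. If $x$ has value 1, then $\{x,p\}$ becomes a cluster. Otherwise $x$ already lies in a cluster that has at least two objects and excludes $p$, so $\{x,p\}$ is never a cluster. ●

The restriction $U>1/2$ can be removed by replacing objects with blocks of objects.

**Lemma 4** *Let $\kappa=s/t^2$, where $s$ and $t$ are positive integers with $s\le t^2$. For every matrix $D$ there is a matrix $D'$, having a block of $t$ objects for each object of $D$, with the following property. For every $U\in(0,1]$, a set belongs to $T(U,D)$ if and only if the union of its blocks belongs to $T(\kappa U,D')$.*

**Proof** List first all links inside blocks. After these are scanned, the clusters are the blocks. Then, for each link of $D$ in order, list a group of $s$ links between the two corresponding blocks.

We claim that after each group the clusters correspond to those for $D$, with all densities multiplied by $\kappa$. Indeed, during a group only the two clusters containing its blocks can be joined. They are joined exactly when the whole group would bring their density to at least $\kappa U$, that is, when the corresponding density for $D$ reaches $U$. The claim follows by induction, and it implies the lemma. ●

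## 4. An Algorithm for Locating U

We now design a PLL circuit that finds $U$ as accurately as its cost allows. Bisection using tests of order $M$ throughout would cost about $M\log M$, which is too much. The algorithm in Table 2 instead lets the orders $m_k$ grow geometrically. They are just large enough for a suitable fraction to be available at every step, for most values of $U$.

**TABLE 2. Algorithm for Locating U**

```
begin
    u[0] ← u;  failed ← false
    for k = 0 to L-1 do
        begin
1.          Seek r in F(m[k]) with u[k] + ℓ[k]/3 < r < u[k] + 2ℓ[k]/3
2.          if there is no such r then begin failed ← true; r ← 0 end
3.          if U ≤ r then u[k+1] ← u[k] else u[k+1] ← u[k] + ℓ[k]/3
        end
end
```

Note: $U$ lies in $(u,u+\ell]$, and $\ell_k=(2/3)^k\ell$. The numbers $L$ and $m_k$ are specified in the proof of Lemma 5.

Line 1 must itself be executed by a small circuit. For this we use three published results, in which time is measured on a multitape Turing machine.

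- (a) Given a rational $x$ and a positive integer $R$, a fraction nearest to $x$ among those with denominator at most $R$ can be found in time polynomial in the length of the input (Grötschel, Lovász, and Schrijver 1988, section 5.1).
- (b) An integer $q$ can be factored deterministically in time at most $q^{1/4+o(1)}$, by the method of Pollard and Strassen (see Costa and Harvey 2014, Theorem 1).
- (c) A computation of $t$ steps, on inputs of a given length, can be simulated by a Boolean circuit with $O(t\log t)$ gates (Pippenger and Fischer 1979).

From now on, implied constants may depend on the interval to which $U$ is confined.

**Lemma 5** *Fix an interval $(u,u+\ell]\subseteq(1/2,1]$ with rational endpoints and $\ell>0$. For every sufficiently large integer $M$ there are a power of two $N=\Theta(f(M))$, values $U_0<\cdots<U_{N-1}$ in the interval, and a set $G$ of at least $3N/4$ indices, such that:*

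*(i) some PLL circuit of cost $O(M)$ outputs the binary representation of $i$ whenever $U=U_i$ with $i\in G$;*

*(ii) some ordinary Boolean circuit with at most $M^{1/2+o(1)}$ gates decides, given $i$, whether $i\in G$.*

**Proof** Let $\lambda\ge1$ be a constant to be chosen below, and let $L$ be the largest integer with $\ell_Lf(M)\ge\lambda$. Then $L=O(\log M)$ and $\ell_Lf(M)<3\lambda/2$. For $0\le k<L$ put

$$w_k=\ell_k/\ell_L=(3/2)^{L-k},\qquad m_k=\lceil Mw_k^{-2/9}\rceil.$$

Since $w_k\le f(M)\le M^4$, we have $M^{1/9}\le m_k\le M$. Using the monotonicity of $\rho$, we obtain

$$\sum_k m_k=O(M),\qquad \ell_kf(m_k)\ge\lambda w_k^{1/9},\qquad \ell_km_k^4\le\frac{24\lambda\, w_k^{1/9}}{\rho(M)}. \tag{4}$$

*The algorithm seldom fails.* The intervals $(u_k,u_k+\ell_k]$ are nested, and they contain $U$ as long as no failure has occurred. Suppose the first failure occurs at step $k$, and put $h=\ell_k/6$. The open interval searched in line 1 has length $2h$, lies in $(U-6h,U+6h)$, and contains no fraction with denominator in $Q_{m_k}$. It includes one of the twelve intervals $(U+ih,U+(i+1)h)$ with $-6\le i\le5$.

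By Lemma 2, periodicity, and (4), the set of $U$ for which this happens has measure $O(\lambda^{-1/3}w_k^{-1/27})$, with an absolute implied constant. The sum over $k$ is $O(\lambda^{-1/3})$. We fix $\lambda$ so large that the algorithm fails on a set of measure at most $\ell/4$.

*The algorithm is inexpensive.* All its numbers other than $U$ are rationals with $O(\log M)$ bits. Distinct fractions with denominators at most $m_k^2$ differ by at least $m_k^{-4}$. Each of them is therefore the unique nearest such fraction to a multiple of $1/(2m_k^4)$ lying within $1/(4m_k^4)$ of it. To execute line 1, apply (a) to all multiples within that distance of the interval being searched. This produces $O(1+\ell_km_k^4)$ candidates, among which are all members of $F_{m_k}$ in the interval.

For each candidate in the interval, factor its reduced denominator $q$ by (b). List its $q^{o(1)}$ divisors and check whether $q=ab$ with $a\le b$ and $a+b\le m_k$. The first success gives $r$ in the form $j/(ab)$, with $j<ab$ because $r<1$. By (4), the total time is at most

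$$w_k^{1/9}\cdot m_k^{1/2}\cdot M^{o(1)}=M^{1/2+o(1)}.$$

Line 3 uses one test of order $m_k$, with $(a,b,j)=(1,1,0)$ when $r=0$. By (c), the whole algorithm needs at most $M^{1/2+o(1)}$ Boolean gates besides its tests. By (4), it is a PLL circuit of cost $O(M)$.

*Choice of the $U_i$.* Let $N$ be the largest power of two with $\ell/N\ge\ell_L$, so that $N=\Theta(f(M))$. For $0<\sigma\le1$ put $U_i=u+(i+\sigma)\ell/N$, and let $G$ be the set of indices $i$ for which the algorithm does not fail at $U_i$. Averaging over $\sigma$ shows that some $\sigma$ gives $|G|\ge3N/4$.

Increase $\sigma$, if necessary, until $\sigma=1$ or some $U_i$ belongs to $F_M$. This changes the truth of no inequality $U_i\le r$ with $r\in F_M$, so it does not change $G$. Now $\sigma$ is a rational with $O(\log M)$ bits.

If $U=U_i$ with $i\in G$, then $U_i$ is the only one of the $N$ values in $(u_L,u_L+\ell_L]$. Hence $i$ can be computed from $u_L$ with $(\log M)^{O(1)}$ further gates, which proves (i). For (ii), compute $U_i$ from $i$, run the algorithm with each test replaced by a comparison of rationals, and report whether it avoids failure. ●

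We can now count hierarchies. Following Robinson and Foulds (1981), we take the *distance* between two hierarchies to be the number of sets that are clusters of exactly one of them. This distance is always less than $2n$.

**Theorem 2** *The maximum number of hierarchies $T(U,D)$, $0<U\le1$, obtainable from one tie-free matrix $D$ on $n$ objects is*

$$\Theta\!\left(\frac{n^4}{(\log n)^{\delta}(\log\log n)^{3/2}}\right).$$

*Moreover, for every interval $I\subseteq(0,1]$ of positive length there is a constant $\gamma>0$ with the following property. For all sufficiently large $n$ there are a tie-free matrix $D$ on $n$ objects and values $V_1<\cdots<V_p$ in $I$, with $p\ge\gamma f(n)$, such that:*

*(i) any two of the hierarchies $T(V_i,D)$ are at distance at least $\gamma n$;*

*(ii) a certain set of objects belongs to $T(V_i,D)$ exactly when $i$ is even.*

**Proof** The upper bound follows from Theorem 1. For the rest, suppose first that $I\subseteq(1/2,1]$, and apply Lemma 5 to a subinterval of $I$. Let $R$ be the least power of two with $R\ge16\log N$. By Hoeffding's inequality (1963), a sum $Z$ of $R$ independent variables with values in $\{0,1\}$ satisfies

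$$\Pr(Z\le\mathrm EZ-R/4)\le e^{-R/8}\le N^{-2}. \tag{5}$$

Choose $R$ subsets of the $\log_2N$ bit positions independently and uniformly. A nonzero bit string has odd parity on each subset with probability $1/2$. By (5) and a union bound, the subsets can be fixed so that every nonzero string has odd parity on at least $R/4$ of them.

Extend the circuit of Lemma 5(i) so that its outputs are the last bit of $i$, together with $\lfloor M/R\rfloor$ copies of each of the $R$ parities of $i$. The cost is still $O(M)$. Distinct indices in $G$ give outputs that differ in at least $(R/4)\lfloor M/R\rfloor\ge M/8$ places. Lemma 3 converts the circuit into a matrix on $O(M)$ objects for which the hierarchies at the values $U_i$, $i\in G$, are pairwise at distance at least $M/8$.

At least $N/4$ of the $N/2$ pairs $\{2v,2v+1\}$ lie entirely in $G$. Let $V_1,\ldots,V_p$ be the values $U_i$ indexed by these pairs, so that $p\ge N/2$. The two-object set representing the last bit of $i$ satisfies (ii).

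For a general interval $I$, choose an interior point $V$ and a rational $\kappa$ with $V<\kappa<\min\{1,2V\}$. Some interval $I'\subseteq(1/2,1]$ of positive length satisfies $\kappa I'\subseteq I$. Carry out the construction for $I'$, write $\kappa=s/t^2$, and apply Lemma 4. The number of objects remains $O(M)$.

Finally, take $M=\lfloor n/C\rfloor$ for a sufficiently large constant $C$, so that at most $n$ objects are used and $f(M)=\Theta(f(n))$. Add further objects to make exactly $n$, with all their links scanned last. This does not change which sets of the original objects are clusters. ●

Theorem 2 concerns the variety of classifications available for given data. One may also wish to choose $U$ from examples whose correct classification is known, and the number of examples needed is governed by the VC dimension. Call a *question* a pair $(D,C)$, where $D$ is a matrix on $n$ objects and $C$ is a set of those objects. A proportion $U$ answers yes if $C\in T(U,D)$. The *VC dimension* $v(n)$ of the PLL family is the largest number $v$ of questions for which all $2^v$ patterns of answers occur as $U$ varies.

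**Theorem 3** *For tie-free matrices on $n$ objects,*

$$v(n)=4\log_2n-\delta\log_2\log n-\tfrac32\log_2\log\log n+O(1).$$

*The lower bound holds even if all questions concern one matrix and $U$ is confined to a fixed interval of positive length.*

**Proof** The expression displayed is $\log_2f(n)+O(1)$. Theorem 1 gives $2^{v(n)}\le|F_n|=O(f(n))$.

For the lower bound we cannot simply output the bits of $i$, because the patterns outside $G$ might be missing. We therefore compress $G$ onto a complete set of patterns. Take $N$, $G$, and $R$ as in the preceding proof. Arrange the indices in order in $R$ rows of length $K=N/R$, and shift the rows cyclically by independent uniform amounts.

The number of members of $G$ in a given column is then a sum of $R$ independent indicators, with mean $|G|/K\ge3R/4$. By (5) and a union bound, the shifts can be fixed so that every column contains at least $R/2$ members of $G$.

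Assign to each $i\in G$ two numbers: its column, and the number of members of $G$ above it in that column, reduced modulo $R/2$. Every one of the $KR/2=N/2$ possible pairs occurs. Since $K$ and $R/2$ are powers of two, the binary representations of these pairs are all the strings of $\log_2N-1$ bits.

The pair can be computed from $i$ with $R$ copies of the circuit of Lemma 5(ii) and $(\log M)^{O(1)}$ other gates. Appending this computation to the circuit of Lemma 5(i) leaves the cost $O(M)$. We now apply Lemmas 3 and 4 and choose $M$ as in the preceding proof. The result is one matrix on $n$ objects and $\log_2f(n)-O(1)$ sets for which every pattern of answers occurs. ●

## 5. Conclusion

We counted the PLL methods on $n$ objects and showed that one dissimilarity matrix can distinguish a constant proportion of them. The order of both counts is determined by the number of distinct entries in a multiplication table. Although the space distortion of U-PLL changes in an orderly way with $U$, its hierarchies need not. Within any fixed interval of proportions, one cluster may appear and disappear $\Theta(f(n))$ times. Trying every member of $F_n$ reveals all the hierarchies of a matrix. In the worst case no set of trial values of smaller order does so, even if it is chosen after the data are seen.

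The examples can be taken to be Euclidean. For small $\varepsilon>0$ the numbers $(1+\varepsilon d_{xy})^{1/2}$, $x\ne y$, are the edge lengths of a nearly regular simplex in $n-1$ dimensions, and they have the same rank order as the $d_{xy}$.

Several problems remain open. Our matrices are highly artificial, and we have no estimate of the number of hierarchies for random dissimilarities. Nor do we know the maximum for points in a Euclidean space of fixed dimension. It would also be useful to have an algorithm that lists the distinct hierarchies of a matrix much faster than by running the sorted matrix algorithm once for each of them.

## References

AISTLEITNER, C., BORDA, B., and HAUKE, M., (2023), "On the Metric Theory of Approximations by Reduced Fractions: A Quantitative Koukoulopoulos-Maynard Theorem," *Compositio Mathematica, 159,* 207-231.

BALCAN, M.-F., DICK, T., and LANG, M., (2020), "Learning to Link," *International Conference on Learning Representations,* arXiv:1907.00533.

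BALCAN, M.-F., NAGARAJAN, V., VITERCIK, E., and WHITE, C., (2017), "Learning-Theoretic Foundations of Algorithm Configuration for Combinatorial Partitioning Problems," *Conference on Learning Theory,* arXiv:1611.04535.

COSTA, E., and HARVEY, D., (2014), "Faster Deterministic Integer Factorization," *Mathematics of Computation, 83,* 339-345.

DAY, W.H.E., and EDELSBRUNNER, H., (1985), "Investigation of Proportional Link Linkage Clustering Methods," *Journal of Classification, 2,* 239-254.

DHULIPALA, L., EISENSTAT, D., ŁĄCKI, J., MIRROKNI, V., and SHI, J., (2022), "Hierarchical Agglomerative Graph Clustering in Poly-Logarithmic Depth," arXiv:2206.11654.

ERDŐS, P., (1955), "Some Remarks on Number Theory," *Riveon Lematematika, 9,* 45-48.

FORD, K., (2008), "The Distribution of Integers with a Divisor in a Given Interval," *Annals of Mathematics, 168,* 367-433.

FURNAS, G.W., (1980), "Objects and Their Features: The Metric Representation of Two-Class Data," Ph.D. dissertation, Stanford University.

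GRÖTSCHEL, M., LOVÁSZ, L., and SCHRIJVER, A., (1988), *Geometric Algorithms and Combinatorial Optimization,* Berlin: Springer.

HAYNES, A.K., and HOMMA, K., (2009), "The Group Ring of Q/Z and an Application of a Divisor Problem," arXiv:0907.0158.

HOEFFDING, W., (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association, 58,* 13-30.

LEGENDRE, L., and LEGENDRE, P., (1983), *Numerical Ecology,* Amsterdam: Elsevier Scientific.

PIPPENGER, N., and FISCHER, M.J., (1979), "Relations Among Complexity Measures," *Journal of the ACM, 26,* 361-381.

ROBINSON, D.F., and FOULDS, L.R., (1981), "Comparison of Phylogenetic Trees," *Mathematical Biosciences, 53,* 131-147.

SCHMIDT, W.M., (1960), "A Metrical Theorem in Diophantine Approximation," *Canadian Journal of Mathematics, 12,* 619-631.

SNEATH, P.H.A., (1966), "A Comparison of Different Clustering Methods as Applied to Randomly-spaced Points," *Classification Society Bulletin, 1,* 2-18.
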